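\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eL}{\epsilon_{\mathcal L}}

\title{A Short Proof and a Correction of the Deep CFR Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Deep Counterfactual Regret Minimization (Deep CFR)} approximates
equilibria of large imperfect-information games by fitting a neural network to
sampled regrets. Its main theorem bounds regret in terms of the network's excess
mean squared error $\eL$. As printed, that theorem is false: its approximation
term has order $\eL^{1/2}$, and we give a small game in which average regret has
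order $\eL^{1/4}$. We prove the theorem with the correct exponent, under the
original hypotheses and with smaller constants. The printed inequality follows
verbatim if $\eL$ bounds the unsquared error instead. The proof takes about a
page and assumes no result about CFR, Monte Carlo CFR or regret matching. It
consists of a telescoping sum, a recursion for the norm of one vector, and
Markov's inequality.
\end{abstract}

\section{Introduction}

In an imperfect-information game, players act without knowing the full state of
play. The standard way to solve such games in the two-player zero-sum case is
\emph{Counterfactual Regret Minimization (CFR)} \citep{Zinkevich07}, which keeps
a table of regrets for every decision point. Deep CFR \citep{Brown19} replaces
this table with a network trained on samples.

The guarantee for Deep CFR is Theorem~1 of \citet{Brown19}. Suppose that each of
$T$ iterations uses $K$ traversals, that no sample is discarded, and that the
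network's mean squared error is always within $\eL$ of the minimum. The theorem
asserts that, with probability $1-\rho$, the regret of player $p$ satisfies
\begin{equation}
\label{eq:printed}
R_p^T\le\Big(1+\frac{\sqrt2}{\sqrt{\rho K}}\Big)\Delta|\mathcal I_p|\sqrt{|A|T}
+4T|\mathcal I_p|\sqrt{|A|\Delta\eL}.
\end{equation}
Here $\Delta$ is the payoff range, $|\mathcal I_p|$ counts the player's
information sets, and $|A|$ is the largest number of actions.

This statement cannot be proved as it stands. Appendix~B.4 of that paper defines
the error $\epsilon^t(I)$ as a distance. Its bias--variance step bounds the
square of this distance, but the result is used as a bound on the distance
itself. We show that the missing square matters: \eqref{eq:printed} can fail
with probability one, for any fixed payoff range, and no larger constant repairs
it (Theorem~\ref{th:lower}).

Our main result is a short, self-contained proof of \eqref{eq:printed} with
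$\sqrt{\eL}$ in place of $\eL$, in a somewhat stronger form
(Theorem~\ref{th:main}). We treat everything that a traversal writes to memory
as one vector. Regret against a fixed strategy is then a linear function of the
means of these vectors, and a single Euclidean norm controls both the
approximation error and the sampling error. Counterfactual values, reach
probabilities and importance weights are never needed.

\section{Notation and Background}

We consider a finite two-player zero-sum extensive-form game with root
$\emptyset$. Action $a$ at node $h$ leads to the node $h\cdot a$. Fix a player
$p$, whose payoffs $u_p(z)$ at terminal nodes $z$ span an interval of length
$\Delta$. The nodes where $p$ acts are partitioned into \emph{information sets}
(infosets) $I\in\mathcal I_p$, and we write $n=|\mathcal I_p|$. No infoset has
more than $|A|$ actions. The game has \emph{perfect recall}: all nodes in an
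infoset of $p$ are preceded by the same sequence of $p$'s infosets and actions.

A strategy profile $\sigma=(\sigma_p,\sigma_{-p})$ assigns a distribution
$\sigma(I)$ over actions to each infoset, and $u_p(\sigma)$ is the resulting
expected payoff. The \emph{total regret} of a sequence of profiles is
\[
R_p^T=\max_{s}\sum_{t=1}^T\big(u_p(s,\sigma^t_{-p})-u_p(\sigma^t)\big),
\]
where $s$ ranges over the strategies of $p$. No path meets an infoset twice, so
the sum is affine in each $s(I)$ and a pure strategy attains the maximum.

All norms are Euclidean, and $x_+$ is the coordinatewise positive part of $x$.
If $x$ is indexed by the pairs $(I,a)$ with $I\in\mathcal I_p$, then $x(I)$ is
its block at $I$. We abbreviate $D=\Delta\sqrt{|A|}$.

\subsection{External Sampling}

An \emph{external-sampling traversal} \citep{Lanctot09} for $p$ under $\sigma$
starts at the root and recursively computes a value $v(h)$. At a terminal node,
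$v(z)=u_p(z)$. At a chance or opponent node, it samples one action $a$ and sets
$v(h)=v(h\cdot a)$. At a node $h\in I\in\mathcal I_p$, it explores every action,
sets
\begin{equation}
\label{eq:sample}
v(h)=\sum_a\sigma(I,a)\,v(h\cdot a),\qquad
\tilde r(I,a)=v(h\cdot a)-v(h),
\end{equation}
and stores the entry $(I,\tilde r(I))$. Let $m$ be an upper bound on the number
of entries that one traversal can store. Lemma~\ref{lem:traversal} shows that
$m=n$ is always allowed.

\subsection{Deep CFR}

Deep CFR maintains a value function $V^t$ for each player, starting from
$V^0=0$. On iteration $t$, player $p$ uses \emph{regret matching}:
$\sigma^t(I)$ is proportional to $V^{t-1}(I)_+$. If that vector is zero, the
player takes the action with the largest prediction, and we break ties in favor
of the action listed first. (Theorem~\ref{th:main} holds for any choice in this
case.) Throughout, $\sigma^t$ is the profile in force during $p$'s traversals on
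iteration $t$, whether the players update simultaneously or in turn.

The player then runs $K$ independent traversals under $\sigma^t$. Let
$\mathcal M^t$ be the multiset of entries stored on iterations $1,\dots,t$. As
in the proof of \citet{Brown19}, a memory is \emph{sufficiently large} if it
keeps all of them. The function $V^t$ is trained on the loss
\[
\mathcal L^t(V)=\frac1{|\mathcal M^t|}\sum_{(I,x)\in\mathcal M^t}\norm{x-V(I)}^2,
\]
which is zero for an empty memory. Its \emph{excess loss} is
$\mathcal L^t(V^t)-\min_V\mathcal L^t(V)$, with the minimum over all functions.
A bound on the excess loss is the only assumption about training, both in the
original theorem and here.

\section{Related Work}

The potential $\norm{x_+}^2$ comes from \citet{Blackwell56} and \citet{Hart00}.
\citet{Waugh15} applied it to regret matching with estimated regrets, and their
bound already contains the square root of an unsquared error.
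\citet{Morrill16} and \citet{DOrazio20} refined the analysis. Inequality
\eqref{eq:cross} below is the approximate Blackwell condition of these works,
summed over infosets. \citet{DOrazio20} treat full traversals, and remark that
their results should also tighten the bound for sampled targets.

\citet{Zinkevich07} bounded total regret by a sum of regrets at infosets. An
exact form of this decomposition appears in \citet[Lemma~2]{Liu20}, and is
analogous to the performance difference lemma of \citet{Kakade02}. Our
Lemma~\ref{lem:traversal}(b) is the same identity, proved after fixing the
sampled actions, when only one path remains. Viewing CFR on a product of
orthants is also not new; see \citet{Farina23}.

\citet{Lanctot09} analyzed sampling through second moments. \citet{Farina20}
simplified that analysis by separating sampled regret from a martingale error,
and obtained logarithmic dependence on $1/\rho$ for a fixed comparison strategy.
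We use their separation, but bound the norm of a vector martingale. This covers
all comparison strategies at once and yields the factor $1/\sqrt{\rho K}$ of
\eqref{eq:printed}.

The argument of \citet{Brown19} imports the bounds of \citet{Morrill16} and
\citet{Lanctot13}, and adapts them to batches of $K$ traversals. The shortest
alternative that we can assemble from the works above still needs the CFR
decomposition, the unbiasedness of sampled counterfactual values, a regret bound
at each infoset, a step that recombines the local errors into the training loss,
and a concentration bound. In our proof one telescoping sum replaces the first
two, one recursion replaces the next two, and a batch is simply averaged.

Bounds of the form \eqref{eq:printed} have been carried over to later algorithms
\citep{CFRMIX,D2CFR}. We know of no earlier correction or matching lower bound.

\section{The Regret Bound for Deep CFR}

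The following lemma contains all that we use about the game tree.

\begin{lemma}
\label{lem:traversal}
A traversal under $\sigma$ stores at most one entry per infoset. Collect the
entries into a vector $\tilde r$, with $\tilde r(I)=0$ if $I$ is not visited.
\begin{enumerate}
\item[(a)] For every $I\in\mathcal I_p$, we have $\norm{\tilde r(I)}\le D$ and
$\ip{\sigma(I)}{\tilde r(I)}=0$. Moreover, $\norm{\tilde r}^2\le mD^2$.
\item[(b)] For every pure strategy $s$ of $p$ there is a $0/1$ vector $w_s$,
independent of $\sigma$ and with at most $n$ ones, such that
$\ip{w_s}{\E\,\tilde r}=u_p(s,\sigma_{-p})-u_p(\sigma)$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:lemma} for the proof. We can now state the corrected
theorem.

\begin{theorem}
\label{th:main}
Run Deep CFR for $T$ iterations with $K$ traversals each and a sufficiently
large memory. Let $\eL$ bound the excess loss of player $p$ on every iteration.
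For any $\rho\in(0,1]$, with probability at least $1-\rho$,
\begin{equation}
\label{eq:main}
R_p^T\le\sqrt{mn}\,\left[\Big(1+\frac1{\sqrt{\rho K}}\Big)\Delta\sqrt{|A|T}
+T\sqrt{\Delta}\,\big(|A|\eL\big)^{1/4}\right].
\end{equation}
In particular, this holds with $|\mathcal I_p|$ in place of $\sqrt{mn}$.
\end{theorem}

\begin{corollary}
\label{cor:main}
Under the same assumptions, with probability at least $1-T^{-1/2}$,
\[
\frac{R_p^T}{T}\le\sqrt{mn\Delta}\,\big(|A|\eL\big)^{1/4}
+\frac{2\Delta\sqrt{mn|A|}}{T^{1/4}}.
\]
\end{corollary}

Both are proved in Appendices~\ref{app:main} and~\ref{app:cor}.

Theorem~\ref{th:main} implies the printed inequality \eqref{eq:printed} when
$\eL=0$ or $\eL\ge1/(256|A|)$, since $x^{1/4}\le4x^{1/2}$ for $x\ge1/256$.
Furthermore, the loss enters the proof only through inequality \eqref{eq:fit},
which concerns unsquared errors. So \eqref{eq:printed} holds for \emph{every}
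$\eL$ if $\eL$ is redefined to bound the square root of the excess loss, or just
the mean unsquared error that the original argument works with. The factor
$\sqrt{mn}$ can be far smaller than $|\mathcal I_p|$. In poker, $m$ counts only
betting sequences, whereas $n$ also counts combinations of cards.

Like the original theorem, Theorem~\ref{th:main} weights all iterations equally.
A remark after the proof covers linear weighting, for which \citet{Brown19} gave
no bound.

\section{Tightness of the Approximation Term}

A change of units already casts doubt on \eqref{eq:printed}. Multiplying all
payoffs and predictions by $\lambda>0$ leaves play unchanged. It multiplies the
regret and the first term by $\lambda$, but the second term by $\lambda^{3/2}$.
The next theorem shows that normalizing the payoffs does not help.

\begin{theorem}
\label{th:lower}
Let $\Delta>0$ and $0<\eL\le4\Delta^2$. There is a game with payoff range
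$\Delta$, $|\mathcal I_1|=2$ and $|A|=3$, and there are value functions for both
players, such that the following holds for every $K$. On every run of Deep CFR
with these functions and unbounded memories, all excess losses are at most
$\eL$, and
\[
\liminf_{T\to\infty}\frac{R_1^T}{T}\ge\sqrt{\Delta/8}\;\eL^{1/4}.
\]
\end{theorem}

Appendix~\ref{app:rules} describes the game and Appendix~\ref{app:lower} gives
the proof.

For example, take $\Delta=2$ and $\eL=10^{-8}$. The lower limit of the average
regret is at least $0.005$, while the right side of \eqref{eq:printed}, divided
by $T$, tends to $8\sqrt6\cdot10^{-4}<0.002$. This refutes Theorem~1 and
Corollary~1 of \citet{Brown19} as printed. It also shows that the dependence on
$\Delta$ and $\eL$ in the approximation term of \eqref{eq:main} is optimal.

The value functions in this example are chosen adversarially. The example limits
what can be deduced from the loss alone, and does not claim that gradient
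descent would find these functions.

\section{Conclusions}

The regret bound for Deep CFR follows directly from elementary properties of the
vectors that the algorithm stores. Its correct approximation term is the fourth
root of the excess loss, and this exponent cannot be improved. Like the original
analysis, ours does not cover memories that overflow or the error of the network
that represents the average strategy.

\appendix

\section{Rules for the Game in Theorem~\ref{th:lower}}
\label{app:rules}

The game is a form of matching pennies that either player may decline. It has a
parameter $\gamma\in(0,1]$ and no chance moves. At the root infoset $I_0$,
player~1 chooses \emph{stop} or \emph{go}. Stopping ends the game with payoff
$0$. After \emph{go}, player~2 chooses $b\in\{0,1,-1\}$. Then, at an infoset
$I_1$ and without seeing $b$, player~1 chooses $a\in\{1,-1\}$ and receives
$ab+\gamma b^2$ from player~2. The payoff range is $2$. The actions \emph{stop}
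and $b=0$ are listed first, so they are played on the first iteration.

\section{Proofs of Theorems}

\subsection{Proof of Lemma~\ref{lem:traversal}}
\label{app:lemma}

\begin{proof}
Take two distinct visited nodes of $p$. Either one precedes the other, or their
paths separate at a node of $p$, because the traversal branches nowhere else. In
both cases they are preceded by different sequences of $p$'s infosets and
actions. By perfect recall they lie in different infosets.

(a) Each $v(h)$ is an average of payoffs, so $|\tilde r(I,a)|\le\Delta$. At most
$m$ blocks are nonzero, and orthogonality is immediate from \eqref{eq:sample}.

(b) Let $w_s(I,a)=1$ if $s$ takes all of $p$'s actions leading to $I$ and then
takes $a$, and let $w_s(I,a)=0$ otherwise. There is at most one $1$ per infoset.

Draw the actions at all chance and opponent nodes independently in advance, and
call the draw $\omega$. The traversal visits exactly the nodes whose paths agree
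with $\omega$. Together, $s$ and $\omega$ determine one path
$\emptyset=h_0,h_1,\dots,h_\ell=z$ to a terminal node. The stored coordinates
that $w_s$ selects are exactly the moves of $p$ on this path, and $v$ does not
change along its other moves. Hence
\[
\ip{w_s}{\tilde r}=\sum_{j=1}^{\ell}\big(v(h_j)-v(h_{j-1})\big)
=u_p(z)-v(\emptyset).
\]
Here $u_p(z)$ is the payoff of $s$ against $\omega$, and $v(\emptyset)$ is the
expected payoff of $\sigma_p$ against $\omega$. Averaging over $\omega$ gives
the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\begin{proof}
Let $\tilde r^{t,k}$ be the vector from traversal $k$ of iteration $t$, and set
\[
g^t=\frac1K\sum_{k=1}^K\tilde r^{t,k},\qquad
S^t=g^1+\dots+g^t,\qquad \delta=\sqrt{\eL}.
\]
Lemma~\ref{lem:traversal}(a) is preserved by averaging, so it holds for $g^t$
with $\sigma=\sigma^t$.

\emph{The loss.} Let $N^t(I)$ be the number of entries at $I$ in $\mathcal M^t$,
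and let $\mu^t(I)$ be their mean (zero if there are none). Thus
$S^t(I)=N^t(I)\mu^t(I)/K$. Expanding squares around the means shows that the
excess loss is the average of $\norm{\mu^t(I)-V^t(I)}^2$ over the entries of
$\mathcal M^t$. There are at most $mKt$ entries, so Cauchy--Schwarz gives
\begin{equation}
\label{eq:fit}
\sum_I\frac{N^t(I)}K\,\norm{\mu^t(I)-V^t(I)}\le mt\delta.
\end{equation}

\emph{The recursion.} The vector $V^t(I)_+$ is a multiple, possibly zero, of
$\sigma^{t+1}(I)$. It is therefore orthogonal to $g^{t+1}(I)$. Taking positive
parts does not increase distances, so \eqref{eq:fit} gives
\begin{equation}
\label{eq:cross}
\ip{S^t_+}{g^{t+1}}
=\sum_I\frac{N^t(I)}K\,\ip{\mu^t(I)_+-V^t(I)_+}{g^{t+1}(I)}
\le mt\delta D.
\end{equation}
For real numbers, $(x+y)_+\le|x_++y|$. Therefore
\[
\norm{S^{t+1}_+}^2\le\norm{S^t_++g^{t+1}}^2
\le\norm{S^t_+}^2+2mt\delta D+mD^2.
\]
Summing over $t=0,\dots,T-1$ from $S^0=0$, we obtain
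\begin{equation}
\label{eq:potential}
\norm{S^T_+}\le\sqrt{mD^2T+m\delta DT^2}
\le\sqrt m\,\big(D\sqrt T+T\sqrt{D\delta}\big).
\end{equation}

\emph{The sampling error.} Let $r^t$ be the mean vector of a traversal under
$\sigma^t$, and set
\[
Z=\sum_{t=1}^Tr^t-S^T=\frac1K\sum_{t=1}^T\sum_{k=1}^K(r^t-\tilde r^{t,k}).
\]
Given everything before its traversal, each difference $r^t-\tilde r^{t,k}$ has
mean zero and expected squared norm at most $mD^2$. The cross terms in
$\E\norm Z^2$ thus vanish, and $\E\norm Z^2\le mD^2T/K$. By Markov's inequality,
with probability at least $1-\rho$,
\begin{equation}
\label{eq:noise}
\norm Z\le D\sqrt{mT/(\rho K)}.
\end{equation}

Finally, apply Lemma~\ref{lem:traversal}(b). Since $w_s\ge0$ and
$\norm{w_s}\le\sqrt n$,
\[
R_p^T=\max_{s\text{ pure}}\ \ip{w_s}{S^T+Z}
\le\sqrt n\,\big(\norm{S^T_+}+\norm Z\big).
\]
Substituting \eqref{eq:potential} and \eqref{eq:noise} gives \eqref{eq:main}.
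\end{proof}

\paragraph{Remark.}
The event \eqref{eq:noise} does not involve $\eL$, so $\eL$ may be the largest
excess loss observed on the run. The proof also allows iteration $t$ to carry a
fixed weight $\alpha_t>0$ in both the regret and the mean loss; linear weighting
is $\alpha_t=t$. Put $W_t=\alpha_1+\dots+\alpha_t$, and weight the sums and
means $S^t,Z,N^t,\mu^t$ accordingly. Then \eqref{eq:fit} holds with $W_t$ in
place of $t$, and each step of the recursion adds at most
$2\alpha_{t+1}W_tm\delta D+\alpha_{t+1}^2mD^2$. We have
$2\sum_{t<T}\alpha_{t+1}W_t\le W_T^2$ and
$\E\norm Z^2\le mD^2\sum_t\alpha_t^2/K$. So the weighted regret satisfies
\eqref{eq:main} with $\sum_t\alpha_t^2$ in place of $T$ in the first term and
$W_T$ in place of $T$ in the second.

\subsection{Proof of Corollary~\ref{cor:main}}
\label{app:cor}

\begin{proof}
Take $\rho=T^{-1/2}$ in \eqref{eq:main}, divide by $T$, and use
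$1+T^{1/4}/\sqrt K\le2T^{1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

\begin{proof}
Scaling payoffs and predictions by $\lambda$ scales $\Delta$ and the regret by
$\lambda$, and the losses by $\lambda^2$. The claim is invariant under this
change, so assume $\Delta=2$. Write $\eL=16\gamma^4$ with $\gamma\in(0,1]$, and
use the game of Appendix~\ref{app:rules}. We must show that
$\liminf R_1^T/T\ge\gamma$.

Let $T_0=\lceil\gamma^{-2}\rceil$. Put $b_t=0$ for $t\le T_0$ and $b_t=(-1)^t$
for $t>T_0$, and define
\[
\beta_t=\frac1t\sum_{\tau\le t}b_\tau,\qquad
c_t=\frac\gamma t\sum_{\tau\le t}b_\tau^2 .
\]
Then $0\le c_t\le\gamma$. Also $|\beta_t|\le\gamma^2$, because $\beta_t=0$ for
$t\le T_0$ and $|\beta_t|\le1/t$ afterwards. For $t\ge1$, give player~1 the
predictions
\[
V^t(I_0,\text{stop})=\gamma^2,\qquad V^t(I_0,\text{go})=0,\qquad
V^t(I_1,a)=(c_t+\gamma^2)(1-\gamma ab_{t+1}).
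\]
After iteration $t$, let player~2 predict $1$ for the action $b_{t+1}$ and $0$
for the other actions.

\emph{The play.} Player~1 always stops, and faces $b_t$ in the traversals of
iteration $t$. For $t\ge2$, regret matching gives
$\sigma^t(I_1,a)=(1-\gamma ab_t)/2$, so the value at $I_1$ is
\[
\sum_{a=\pm1}\frac{1-\gamma ab_t}2\,\big(ab_t+\gamma b_t^2\big)=0.
\]
It is also $0$ for $t=1$, because $b_1=0$. Every traversal of player~1 on
iteration $t$ therefore stores the same two entries, $\tilde r(I_0)=0$ and
$\tilde r(I_1,a)=ab_t+\gamma b_t^2$.

\emph{The losses.} Every traversal of player~2 ends with \emph{stop}. That
player's memory stays empty, and the loss is zero. For player~1, half of the
entries are at each infoset, with means $\mu^t(I_0)=0$ and
$\mu^t(I_1,a)=a\beta_t+c_t$. Hence
\[
V^t(I_1,a)-\mu^t(I_1,a)=\gamma^2-a\eta_t,\qquad
\eta_t=\gamma(c_t+\gamma^2)b_{t+1}+\beta_t,\qquad |\eta_t|\le3\gamma^2.
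\]
The squared error is $\gamma^4$ at $I_0$ and
$2\gamma^4+2\eta_t^2\le20\gamma^4$ at $I_1$. So the excess loss is at most
$21\gamma^4/2\le\eL$ on every iteration.

\emph{The regret.} Player~1 earns $0$ on every iteration. Choosing \emph{go} and
then a uniformly random $a$ would earn $\gamma b_t^2$ on iteration $t$.
Therefore $R_1^T\ge\gamma(T-T_0)$, which proves the claim.
\end{proof}

\end{document}
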